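# A SHORT CONVERGENCE PROOF FOR THE CURVILINEAR LEAST-SQUARES ALGORITHM OF MARTÍNEZ AND SANTOS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** We give a short, self-contained proof of the convergence theorem for the curvilinear algorithm of Martínez and Santos (1989). The residual is only assumed to be $C^1$ on an open set, and the sufficient-decrease constant and the lower scaling bound are assumed to be positive. One estimate shows that the search terminates, that limit points in the domain are stationary, and that the gradients tend to zero if the initial level set is compact. Strict local minimizers are shown to be stable. The last assertion of the 1989 theorem, that they attract all nearby initial points, is false as printed. We prove that it holds exactly when the minimizer is an isolated stationary point.

**Key Words:** Nonlinear least squares, Curvilinear search, Global convergence.

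## 1. INTRODUCTION

This note concerns the problem

$$\text{Minimize}\quad f(x)=\tfrac12\|F(x)\|^2,\qquad x\in\Omega, \tag{1}$$

where $\Omega\subset\mathbb R^n$ is open, $F:\Omega\to\mathbb R^m$ is of class $C^1$ with Jacobian $J$, and the norm is Euclidean. We write $g=\nabla f=J^TF$, and we call $x$ stationary if $g(x)=0$.

Martínez and Santos [6] attack (1) by backtracking along a parabola, determined by a scaled gradient and an inexact Gauss-Newton step. Their convergence proof (Theorem 3.2 of [6]) bounds the derivative of the squared length of the step along the parabola. It then asks the reader to check that four results of Martínez [5] survive a weakening of their hypotheses. More recently, Donnini, Lapucci and Mansueto [4] proved stationarity of limit points for parabolic searches with another backtracking rule. They assume a compact level set, and pass to a limiting curve along nested subsequences.

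The present proof is shorter for two reasons:

a) The backtracking rule of [6] controls the length of the trial steps, and their angle with $-g$ is controlled by the triangle inequality. So the curve is never differentiated, and no extension of [5] is needed.

b) The argument that shows that the search terminates also shows that the iterates visit a compact set without stationary points only finitely often. Each convergence assertion follows by naming such a set, with no subsequences.

The tools are classical. The acceptance test is Armijo's [2], and the use of steps in the cone of two descent directions comes from [5, 6]. Deducing convergence from a locally uniform decrease goes back to Polak [8]. For straight-line backtracking, uniformity on compact sets without stationary points appears in Truong and Nguyen [9]. Our stability argument is a form of the proof of the Capture Theorem [3, Proposition 1.2.5]. What we add is the reduction a), the arrangement b), and a correction of the statement.

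The correction concerns part (d) of the theorem, which needs the minimizer to be an isolated stationary point. We prove parts (a)–(c) in full, part (a) without its boundedness hypothesis, and part (d) under this necessary and sufficient condition. We take the sufficient-decrease constant and the lower scaling bound to be positive, since the theorem fails otherwise. Our comments refer to the 1989 report; we have not examined the text of its journal version or of [5].

Section 2 contains the algorithm and the proof. Section 3 gives the counterexamples, and Section 4 is a brief summary.

## 2. THE ALGORITHM AND ITS CONVERGENCE

Fix $x^0\in\Omega$, $\eta\in[0,1)$, $\theta_1,\theta_2\in(0,1)$, $\theta_3\in(0,\frac12)$, $\overline M>0$ and $\underline M\in[\theta_1\overline M,\overline M]$. The values $\theta_1=0$ and $\theta_2=0$, which the ranges printed in [6] also admit, are settled in the Remark below and in Example 3.2.

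**Algorithm 2.1** (Martínez and Santos)

Let $D_k$ be the diagonal matrix whose $i$-th entry is the point of $[\underline M,\overline M]$ nearest to $(x_i^k)^2$.

*Step 1:* Evaluate $F_k=F(x^k)$, $J_k=J(x^k)$ and $g_k=g(x^k)$. If $g_k=0$, put $d^k=0$ and $x^{k+1}=x^k$, and skip the remaining steps.

*Step 2:* Find $w_k$ with

$$\|J_k^TJ_kw_k+g_k\|\le\eta\|g_k\|. \tag{2}$$

*Step 3:* Find a minimizer $v_k$ of $\|J_kv+F_k\|$ over the span of $g_k$ and $w_k$.

*Step 4:* Put $d_1=-D_kg_k$. Put $d_2=v_k$ if $v=v_k$ satisfies

$$-g_k^Tv\ge\theta_1\|g_k\|\,\|v\| \tag{3}$$

and

$$\underline M\|g_k\|\le\|v\|\le\overline M\|g_k\|, \tag{4}$$

and put $d_2=d_1$ otherwise.

*Step 5:* Start with $t=1$.

(5.a) Form the trial step

$$d=d(t)=t^2d_2+\frac{g_k^Td_2}{g_k^Td_1}\,t(1-t)\,d_1. \tag{5}$$

(5.b) Accept $d$, and go to (5.d), if $x^k+d\in\Omega$ and

$$f(x^k+d)\le f(x^k)+\theta_2\,g_k^Td. \tag{6}$$

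(5.c) Otherwise, replace $t$ by any $\tilde t\in(0,1]$ with

$$\theta_3\|d(t)\|\le\|d(\tilde t)\|\le(1-\theta_3)\|d(t)\|, \tag{7}$$

and return to (5.a).

(5.d) Put $d^k=d$ and $x^{k+1}=x^k+d^k$.

We have spelled out three conventions that [6] leaves implicit: the sequence stays at a stationary point once it reaches one, trial points outside $\Omega$ are rejected, and $\tilde t\in(0,1]$.

**Theorem 2.1**

*Algorithm 2.1 is well defined, and*

$$\|d^k\|\le\overline M\|g_k\|\quad\text{for all }k. \tag{8}$$

*For every compact set $K\subset\Omega$ without stationary points, there is $\delta>0$ such that*

$$f(x^{k+1})\le f(x^k)-\delta\quad\text{whenever }x^k\in K. \tag{9}$$

**Proof.**

If $g_k=0$, there is nothing to prove. So let $x^k\in K$, with $K$ as in the statement; for well-definedness and (8), take $K=\{x^k\}$. Steps 2 and 3 can be carried out because linear least-squares problems have solutions. Step (5.c) can be carried out because $d(t)$ is continuous and $d(0)=0$.

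The vector $d_1$ satisfies (4). It also satisfies (3), since $-g_k^Td_1\ge\underline M\|g_k\|^2\ge\theta_1\|g_k\|\,\|d_1\|$. Hence $d_2$ satisfies (3) and (4) in both cases of Step 4. The coefficients in (5) are therefore nonnegative and, by the triangle inequality, *every trial step satisfies* (3).

Let $\gamma=\min_K\|g\|>0$. By uniform continuity of $g$ on a compact neighborhood of $K$, there is $r>0$ such that

$$x+s\in\Omega\quad\text{and}\quad\|g(x+s)-g(x)\|\le(1-\theta_2)\theta_1\gamma\qquad\text{for }x\in K,\ \|s\|\le r.$$

For a trial step with $\|d\|\le r$, the Mean Value Theorem and (3) give

$$f(x^k+d)-f(x^k)\le g_k^Td+(1-\theta_2)\theta_1\gamma\|d\|\le\theta_2\,g_k^Td.$$

Thus *every trial step of length at most $r$ is accepted*.

By (7), the trial lengths decrease geometrically from $\|d_2\|\le\overline M\|g_k\|$. So the search ends, and (8) holds. The accepted step is either $d_2$, of length at least $\underline M\gamma$, or the successor of a rejected step, and then of length at least $\theta_3r$. Now (6) and (3) give (9), with

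$$\delta=\theta_1\theta_2\gamma\,\min\{\underline M\gamma,\ \theta_3r\}.\qquad\square$$

**Theorem 2.2**

*The following hold for the sequences $(x^k)$ generated by Algorithm 2.1, with parameters as above.*

*(a) Every limit point $x^*\in\Omega$ of $(x^k)$ is stationary.*

*(b) If $\{x\in\Omega: f(x)\le f(x^0)\}$ is compact, then $g_k\to0$.*

*(c) Let $x^*$ be a strict local minimizer of $f$, and let $\epsilon>0$. There is $\epsilon_1>0$ such that $\|x^{k_0}-x^*\|\le\epsilon_1$ implies $\|x^k-x^*\|\le\epsilon$ for all $k\ge k_0$.*

*(d) Let $x^*$ be a strict local minimizer of $f$. Then $x^k\to x^*$ for all $x^0$ in some neighborhood of $x^*$ if and only if $x^*$ is an isolated stationary point.*

**Proof.**

By Theorem 2.1, the nonnegative sequence $f(x^k)$ is nonincreasing, and

$$\textit{a compact }K\subset\Omega\textit{ without stationary points contains }x^k\textit{ for at most }f(x^0)/\delta\textit{ indices }k. \tag{10}$$

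(a) If $g(x^*)\ne0$, apply (10) to a small closed ball centered at $x^*$. It follows that $x^*$ is not a limit point.

(b) For each $\epsilon>0$, apply (10) to $\{x\in\Omega: f(x)\le f(x^0),\ \|g(x)\|\ge\epsilon\}$.

(c) Let $B\subset\Omega$ be a closed ball with center $x^*$ and radius $\rho\in(0,\epsilon]$, on which $x^*$ is the only minimizer of $f$. The set

$$E=\{x\in B:\ \|x-x^*\|+\overline M\|g(x)\|\ge\rho\}$$

is compact and nonempty, and $x^*\notin E$ because $g(x^*)=0$. So $U=\{x\in B: f(x)<\min_Ef\}$ is a neighborhood of $x^*$. If $x^k\in U$, then $x^k\notin E$, and $x^{k+1}\in B$ by (8). Since $f(x^{k+1})\le f(x^k)$, we get $x^{k+1}\in U$. Any $\epsilon_1$ for which $U$ contains the closed ball of radius $\epsilon_1$ about $x^*$ will do.

(d) Suppose that $x^*$ is the only stationary point in a closed ball $B\subset\Omega$ centered at $x^*$. By (c), the sequence stays in $B$ if $x^0$ is close enough to $x^*$. Applying (10) to $\{x\in B:\|x-x^*\|\ge\sigma\}$, for each $\sigma>0$, gives $x^k\to x^*$. Conversely, if $x^*$ is not isolated, there are other stationary points arbitrarily close to it, and a sequence started at one of them never moves. $\square$

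**Remark.**

Both theorems remain true in two marginal cases allowed by the wording of [6]. In each, it is enough to recover (3) for the trial steps, with a positive constant that depends only on $K$ and the parameters.

First, let $\theta_1=0$ and $\underline M>0$, and put $L=\max_K\|J\|>0$. By Step 3, $J_kv_k+F_k$ is orthogonal to $J_kv_k$ and to $J_kg_k$. Hence

$$-g_k^Tv_k=\|J_kv_k\|^2,\qquad \|g_k\|^2=-(J_kv_k)^TJ_kg_k\le L\|J_kv_k\|\,\|g_k\|.$$

If $v_k$ satisfies (4), it follows that $-g_k^Tv_k\ge\|g_k\|^2/L^2\ge\|g_k\|\,\|v_k\|/(\overline ML^2)$. So $d_1$ and $d_2$ satisfy (3) with $\min\{\underline M/\overline M,\ 1/(\overline ML^2)\}$ in place of $\theta_1$, and the proofs apply with this constant.

Second, let Step (5.c) accept any $\tilde t>0$. By (5), $g_k^Td(t)=t\,g_k^Td_2$. A trial step with $t>1$ therefore has $-g_k^Td(t)\ge-g_k^Td_2$, while $\|d(t)\|\le\|d_2\|$ by (7). So it inherits (3) from $d_2$. Negative values of $t$ give ascent directions and have to be excluded.

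## 3. EXAMPLES

In both examples, $m=n=1$ and $\Omega=\mathbb R$.

**Example 3.1**

Part (d) is stated in [6] for every strict local minimizer. We show that this is false for all parameters fixed in Section 2, even if one considers only sequences that never meet a stationary point. The function is a variant of the textbook example of a strict, nonisolated minimizer [7, Section 2.1]; see [1] for related phenomena in gradient flows. Let

$$F(x)=1+x^6\left(2+\sin\frac1x\right),\qquad F(0)=1.$$

The origin is the strict global minimizer of $f$. Also, $F\in C^2$ and $F'(0)=F''(0)=0$, so $g=FF'$ is $C^1$ with $g'(0)=0$. At $x=1/(j\pi)$, for an integer $j\neq0$, we have

$$F'(x)=x^4\big(12x-(-1)^j\big),$$

whose sign alternates for $|j|\ge4$. So the zeros of $g$ accumulate at $0$ from both sides.

Choose zeros $z_-<0<z_+$ of $g$ such that $\overline M|g'|\le\frac12$ on $[z_-,z_+]$. Let $x^0$ be any nonstationary point of this interval; there are such points arbitrarily near $0$. Let $\alpha<x^0<\beta$ be the zeros of $g$ nearest to $x^0$ on each side. Then $0\notin[\alpha,\beta]$. If $x^k\in(\alpha,\beta)$, then (8) and the Mean Value Theorem give

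$$|d^k|\le\overline M|g(x^k)|\le\tfrac12\min\{x^k-\alpha,\ \beta-x^k\}.$$

Hence all the iterates lie in $(\alpha,\beta)$. None of them is stationary, and they do not converge to $0$.

**Example 3.2**

The constants $\theta_2$ and $\underline M$ cannot be zero.

Take $\theta_2=0$, $F(x)=x$, $\underline M=\overline M=2$ and $x^0=1$. Then $v_k=-x^k$ violates (4), so $d_2=d_1=-2x^k$. This step satisfies (6) with equality. Thus $x^k=(-1)^k$ and $|g_k|=1$ for all $k$, and (a) and (b) fail.

Take instead $\theta_1=\underline M=0$, $F(x)=x-1$ and $x^0=0$. Then $g_0\ne0$ but $d_1=0$, so the quotient in (5) is undefined.

## 4. CONCLUSIONS

For positive $\theta_2$ and $\underline M$, the convergence theory of Algorithm 2.1 follows from the step bound (8) and the uniform decrease (9). Parts (a)–(c) of the theorem of Martínez and Santos hold. Part (a) needs no bound on the gradients, and in part (b) the whole sequence of gradients tends to zero. Part (d) holds precisely for those strict local minimizers that are isolated stationary points.

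The parabola matters only because its points satisfy the angle condition (3). The same proof therefore covers any search that uses the test (6), and whose trial steps satisfy (3), begin with a length as in (4), and shrink as in (7).

## REFERENCES

[1] P.-A. Absil and K. Kurdyka, "On the stable equilibrium points of gradient systems", Systems Control Lett. 55 (2006) pp. 573-577.

[2] L. Armijo, "Minimization of functions having Lipschitz continuous first partial derivatives", Pacific J. Math. 16 (1966) pp. 1-3.

[3] D.P. Bertsekas, Nonlinear Programming, 2nd edition, Athena Scientific, Belmont, 1999.

[4] F. Donnini, M. Lapucci and P. Mansueto, "Efficient globalization of heavy-ball type methods for unconstrained optimization based on curve searches", arXiv:2505.19705 (2025).

[5] J.M. Martínez, "An algorithm for solving sparse nonlinear least squares problems", Computing 39 (1987) pp. 307-325.

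[6] J.M. Martínez and R.F. Santos, "An algorithm for solving nonlinear least-squares problems with a new curvilinear search", Relatório Técnico 20/89, IMECC-UNICAMP, 1989. Journal version: Computing 44 (1990) pp. 83-90.

[7] J. Nocedal and S.J. Wright, Numerical Optimization, 2nd edition, Springer, New York, 2006.

[8] E. Polak, "On the convergence of optimization algorithms", Revue Française d'Informatique et de Recherche Opérationnelle 3, no. R1 (1969) pp. 17-34.

[9] T.T. Truong and T.H. Nguyen, "Backtracking gradient descent method for general $C^1$ functions, with applications to Deep Learning", arXiv:1808.05160 (2018).
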